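\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\begin{document}

\title{Short Proofs of the Optimality Gap Bound for Scheduled Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we simplify the convergence analysis of Yan, Wang, Pan and Chai for differentially private over-the-air federated learning (DP-OTA-FL) with device scheduling. Their bounded-gradient hypothesis can be read pointwise or in mean square, and we treat both readings. Under the pointwise reading, we prove their main theorem exactly as printed by a single maximization, with no descent inequality, error estimate or recursion. This proof shows that the hypothesis forces a constant loss. Under the mean-square reading, which has no such degeneracy, we prove the bound with the original constants from one identity and one three-line estimate. Here the printed index $T-1$ must be replaced by $T$, and we show by example that this correction is necessary for every $T$.
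\end{abstract}

\section{Introduction}
In over-the-air federated learning (FL), edge devices transmit their gradients simultaneously and a base station (BS) receives a noisy sum. The noise provides differential privacy. Excluding devices with weak channels reduces the effective noise but biases the gradient. The main theorem of \cite{yan} quantifies this tradeoff by bounding the optimality gap after $T$ rounds, for a smooth loss satisfying the Polyak-\L ojasiewicz (PL) inequality.

The existing analyses extend the argument of Polyak \cite{polyak,karimi} to inexact gradients. The closest is that of Friedlander and Schmidt \cite[Lemma~2.1 and Sec.~3.1]{fs}. They expand one step in terms of the gradient error, bound the error of a subset average by reweighting the individual gradients, and unroll a recursion. The proof in \cite{yan} has the same three stages, with channel noise added. In \cite{as}, bias and noise were treated in general, with the bias bound taken as a hypothesis. The work in \cite{yan2} extended \cite{yan} to several local steps.

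A separate line of work examines the hypotheses. The authors of \cite{nguyen} pointed out that bounded gradients contradict strong convexity, and \cite{sontag} discusses their conflict with the global PL inequality. For a nonconstant PL function with Lipschitz gradient, unboundedness follows from the ascending flow in the proof of \cite[Lemma~2.1]{ck}. We therefore claim no novelty for that fact.

We give two independent and self-contained proofs. The first removes all three stages of the existing argument. It uses a quadratic penalty, the standard device of the variational principles in \cite{ekeland,bp}. The second keeps Polyak's outline but removes the separate error estimate, by merging the devices into two groups. The identity behind it is the nonresponse formula of survey sampling \cite[Ch.~13]{cochran}, and we complete the square in the usual way, as in \cite[Lemma~2]{page}.

\section{System Model and Preliminaries}
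We use the model and notation of \cite{yan}.

\subsection{Federated Learning}
Device $k\in\mathcal N=\{1,\dots,N\}$ has a differentiable loss $L_k:\mathbb R^d\to\mathbb R$. The global loss $L=\frac1N\sum_k L_k$ has a minimizer $\bm m^*$. Training starts from a fixed model $\bm m^0$, and the local gradients at $\bm m^t$ are $\bm g_k^t=\nabla L_k(\bm m^t)$. We write
\begin{equation}
f=L-L(\bm m^*)\ge0,\qquad \Delta_t=\E[f(\bm m^t)].
\end{equation}

\subsection{DP-OTA-FL with Device Scheduling}
Fix a nonempty set $\K\subseteq\mathcal N$ of scheduled devices and an alignment coefficient $\nu>0$. With learning rate $\tau$, the BS computes
\begin{equation}\label{update}
\tilde{\bm g}^t=\frac1{|\K|}\sum_{k\in\K}\bm g_k^t+\frac{\bm r(t)}{|\K|\nu},
\qquad \bm m^{t+1}=\bm m^t-\tau\tilde{\bm g}^t .
\end{equation}
The noise vectors $\bm r(t)$ are independent centered Gaussians with covariance $\sigma^2\mathbf I_d$, and all expectations are over them. The privacy guarantee of \cite{yan} requires $\sigma>0$.

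\section{Convergence Analysis}
We first state the assumptions and the bound. We then give the two proofs and compare them with the existing one.

\subsection{Assumptions}
\begin{assumption}\label{A1}
For all $k\in\mathcal N$ and $0\le t\le T$, the gradients are bounded either
\begin{itemize}
\item[(P)] pointwise: $\|\bm g_k^t\|_2\le\varpi$ almost surely, or
\item[(M)] in mean square: $\E\|\bm g_k^t\|_2^2\le\varpi^2$.
\end{itemize}
\end{assumption}

Form (P) appears in Section III of \cite{yan}. The weaker form (M) corresponds to the wording of Assumption~1 there. The formula displayed under that wording omits the square, which is too weak for the theorem (Lemma~\ref{first}).

\begin{assumption}\label{A2}
There is $\zeta>0$ such that, for all $\bm x,\bm y$,
\begin{equation}
L(\bm y)-L(\bm x)\le(\bm y-\bm x)^{\mathrm T}\nabla L(\bm x)+\frac\zeta2\|\bm y-\bm x\|_2^2 .
\end{equation}
\end{assumption}

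\begin{assumption}\label{A3}
There is $\varrho\in[0,\zeta]$ such that, for all $\bm x$,
\begin{equation}
\|\nabla L(\bm x)\|_2^2\ge2\varrho f(\bm x).
\end{equation}
\end{assumption}

The usual normalization $\varrho\le\zeta$ is automatic for nonconstant $L$, since Assumption~\ref{A2} at $\bm y=\bm x-\nabla L(\bm x)/\zeta$ gives $\|\nabla L\|_2^2\le2\zeta f$. Throughout, $\tau=1/\zeta$ and
\begin{gather}
\eta=1-\frac\varrho\zeta,\qquad
\varPhi=4\varpi^2\Big(1-\frac{|\K|}N\Big)^2+\frac{d\sigma^2}{|\K|^2\nu^2},\\
B_n=\eta^n\Delta_0+\frac{\varPhi}{2\zeta}\,\frac{1-\eta^n}{1-\eta}.\label{Bn}
\end{gather}
Thus $B_0=\Delta_0$ and $B_{n+1}=\eta B_n+\varPhi/(2\zeta)$.

Theorem~1 of \cite{yan}, as printed, is the inequality $\Delta_T\le B_{T-1}$. It presupposes $\varrho>0$, as the last fraction in (\ref{Bn}) is otherwise undefined. For $\varrho=0$ we give that fraction its limiting value $n$.

\subsection{Pointwise Bounded Gradients}
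\begin{theorem}\label{T1}
Let Assumptions \ref{A1}(P) and \ref{A3} hold with $\varrho,\sigma>0$ and $T\ge1$. Then $\Delta_T\le B_{T-1}$. In fact, $f\equiv0$.
\end{theorem}
\begin{IEEEproof}
The Gaussian vector $\bm m^1$ has a positive density, so (P) gives $\|\nabla L\|_2\le\varpi$ almost everywhere. By Assumption~\ref{A3} and continuity, $f\le\varpi^2/(2\varrho)$ everywhere. Hence, for any $\bm x$, the function $f(\cdot)-\frac\varrho2\|\cdot-\bm x\|_2^2$ attains its maximum at some $\bm z$, where $\nabla L(\bm z)=\varrho(\bm z-\bm x)$. Comparing its values at $\bm x$ and $\bm z$, and using Assumption~\ref{A3} again,
\begin{equation*}
f(\bm x)\le f(\bm z)-\frac\varrho2\|\bm z-\bm x\|_2^2
=f(\bm z)-\frac{\|\nabla L(\bm z)\|_2^2}{2\varrho}\le0 .
\end{equation*}
Therefore $\Delta_T=0\le B_{T-1}$.
\end{IEEEproof}

Theorem~\ref{T1} proves the printed inequality, but it also shows that (P) leaves nothing to learn. The informative hypothesis is (M). For example, any quadratic local losses satisfy (M) with a finite $\varpi$, because the iterates are then Gaussian.

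\subsection{Mean-Square Bounded Gradients}
\begin{theorem}\label{T2}
Let Assumptions \ref{A1}(M), \ref{A2} and \ref{A3} hold, with any $\sigma\ge0$. Then $\Delta_T\le B_T$.
\end{theorem}
\begin{IEEEproof}
We work in the Hilbert space of random vectors with norm $\rms{\bm X}=(\E\|\bm X\|_2^2)^{1/2}$. Fix $t<T$, and put $\bm g=\nabla L(\bm m^t)$ and $q=1-|\K|/N$. Let $\bm a$ and $\bm b$ be the averages of $\bm g_k^t$ over $\K$ and over its complement, with $\bm b=\bm0$ if $q=0$. Since $\bm g=(1-q)\bm a+q\bm b$,
\begin{equation}\label{identity}
\tilde{\bm g}^t-\bm g=q(\bm a-\bm b)+\frac{\bm r(t)}{|\K|\nu}.
\end{equation}
The two terms are orthogonal, because $\bm r(t)$ is centered and independent of $\bm m^t$. Hence
\begin{equation}\label{chain}
\begin{aligned}
2\zeta(\Delta_{t+1}-\Delta_t)
&\overset{(a)}{\le}\rms{\tilde{\bm g}^t-\bm g}^2-\rms{\bm g}^2\\
&=q^2\rms{\bm a-\bm b}^2+\frac{d\sigma^2}{|\K|^2\nu^2}-\rms{\bm g}^2\\
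&\overset{(b)}{\le}\varPhi-2\varrho\Delta_t .
\end{aligned}
\end{equation}
Step (a) is Assumption~\ref{A2} for the step $-\tilde{\bm g}^t/\zeta$, with the square completed. It also shows inductively that each $\Delta_t$ is finite. Step (b) uses Assumption~\ref{A3} and $\rms{\bm a-\bm b}\le2\varpi$, which holds because the ball of radius $\varpi$ contains every $\bm g_k^t$, and hence $\bm a$ and $\bm b$.

So $\Delta_{t+1}\le\eta\Delta_t+\varPhi/(2\zeta)$ with $\eta\ge0$, and $\Delta_t\le B_t$ follows by induction.
\end{IEEEproof}

Theorem~\ref{T2} is the bound that the recursion in \cite{yan} yields. The printed $T-1$ comes from the last display of the appendix there, which unrolls $t+1$ updates but counts $t$. In the later paper \cite[Theorem~1]{yan2}, the exponent equals the number of rounds. The printed index is still valid whenever training starts at or above the error floor.

\begin{corollary}\label{C1}
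In the setting of Theorem~\ref{T2}, if $2\varrho\Delta_0\ge\varPhi$ and $T\ge1$, then $\Delta_T\le B_{T-1}$.
\end{corollary}
\begin{IEEEproof}
$B_T-B_{T-1}=\eta^{T-1}(\varPhi-2\varrho\Delta_0)/(2\zeta)\le0$.
\end{IEEEproof}

Taking $\sigma=0$ and $\K=\mathcal N$ gives $\varPhi=0$ and recovers Corollary~1 of \cite{yan}. Since $\varPhi$ is unchanged, the scheduling problem of \cite{yan} is unaffected by the index.

\begin{remark}
The proof of Theorem~\ref{T1} takes a different route from \cite{yan,fs}. It uses neither smoothness nor the size of the bias or the noise, and it looks at only one iterate. It also needs no differential equation, unlike the flow argument in \cite{ck}. The saving in Theorem~\ref{T2} is more modest, since its outline is classical. Identity (\ref{identity}) replaces the eight-step error estimate of \cite{yan} and the device-by-device reweighting of \cite{fs}. It identifies the first term of $\varPhi$ as the square of the excluded fraction times the squared diameter of a ball.
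\end{remark}

\section{Counterexamples}
The following results are not used above. They show that the remaining readings of the printed theorem are false, so no proof can cover them.

\begin{lemma}\label{index}
For every $T\ge1$, there is an instance of Assumptions \ref{A1}(M), \ref{A2} and \ref{A3} with $\varrho,\sigma>0$ and $\Delta_T>B_{T-1}$. There is also such an instance with (P) and $\sigma=0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app}.
\end{IEEEproof}

Thus the index in Theorem~\ref{T2} cannot be lowered, and Theorem~\ref{T1} needs the noise.

\begin{lemma}\label{first}
If Assumption~\ref{A1} is replaced by $\E\|\bm g_k^t\|_2\le\varpi$, then both $\Delta_T\le B_{T-1}$ and $\Delta_T\le B_T$ can fail, even when the scheduled devices satisfy (P).
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app}.
\end{IEEEproof}

\section{Conclusion}
We have given short proofs of the optimality gap bound for scheduled DP-OTA-FL. With pointwise bounded gradients, the printed bound follows from one maximization, which shows the loss to be constant. With mean-square bounded gradients, the bound follows from (\ref{identity}) and (\ref{chain}), with the original constants and a necessary correction of the index.

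\appendices
\section{Verification of the Counterexamples}\label{app}
Both examples have $d=1$, $N=2$, $\K=\{1\}$, $\zeta=\nu=1$ and $m^0=m^*=0$. Thus $\Delta_0=0$ and $\varPhi=\varpi^2+\sigma^2$.

\subsection{Proof of Lemma \ref{index}}
Fix $0<\delta<1/2$ and set $L(0)=0$. Let $L'$ be the continuous piecewise linear function through $(0,0)$ and the points
\begin{equation*}
(j-\delta,\,1-\delta),\quad(j,\,\delta),\qquad j=1,\dots,T,
\end{equation*}
continued with slope $1$ outside $[0,T]$. All its slopes are at most $1$, so Assumption~\ref{A2} holds. For $x\ne0$ we have $\delta/T\le L'(x)/x\le1$. Hence $0\le L(x)\le x^2/2$, and Assumption~\ref{A3} holds with $\varrho=(\delta/T)^2$. Integration gives $L(T)=(T-\delta+\delta^2)/2$.

Take $L_1(x)=-x$, $L_2(x)=2L(x)+x$ and $\varpi=1+3\delta$. If $\sigma=0$, then $m^t=t$ and $|g_k^t|\le1+2\delta<\varpi$ for $t\le T$. For small $\delta$,
\begin{equation*}
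B_{T-1}\le\frac{(T-1)(1+3\delta)^2}{2}<\frac{T-\delta+\delta^2}{2}=\Delta_T .
\end{equation*}
For general $\sigma$, $m^t$ is Gaussian with mean $t$ and variance $t\sigma^2$. Since $L'$ is continuous with linear growth, $\E|g_k^t|^2$ and $\Delta_T$ are continuous in $\sigma$ by dominated convergence. So is $B_{T-1}$. Both (M) and the strict inequality therefore persist for small $\sigma>0$.

\subsection{Proof of Lemma \ref{first}}
Take $L(x)=\frac12(x-1)_+^2$, $L_1=0$, $L_2=2L$ and $\sigma^2=1/T$, where $u_+=\max\{u,0\}$. Assumptions \ref{A2} and \ref{A3} hold with $\varrho=1$, so $\eta=0$. The iterate $m^t$ has the law of $\sqrt{t/T}\,Z$, with $Z$ standard normal. Hence $\E|g_k^t|\le\varpi$ for $t\le T$ with $\varpi=2\E(Z-1)_+$. Moreover, $\Delta_T=\frac12\E(Z-1)_+^2$ is positive and independent of $T$.

Since $\Pr[Z>1]<1/5$, the Cauchy-Schwarz inequality gives $\varpi^2\le\frac85\Delta_T$. For all large $T$,
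\begin{equation*}
B_{T-1}=B_T=\frac{\varpi^2+1/T}{2}\le\frac45\Delta_T+\frac1{2T}<\Delta_T .
\end{equation*}

\end{document}
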